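\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title[Quasi-Linear Encodings of Presburger Formulas]{Encoding Quantifier-Free
Presburger Formulas with Few Wide Constraints in Quasi-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantifier-free Presburger formula of length $N$ can be translated to SAT by
writing each integer variable as a bit-vector. The translation has size about
$N^2$ in the worst case, and better solution bounds cannot change this: even with
two variables per constraint, every solution may occupy nearly $N^2$ bits. We show
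that the solution need not be written down. If all but $k$ constraints have at most
two variables, then a SAT encoding of size $(k+1)^2N\log^{O(1)}N$ can be computed
within the same time bound. The coefficients, the constants, the Boolean structure
and the $k$ wide constraints are arbitrary. At the cost of a factor polynomial in
$g$, a set of $g$ further variables may occur in every constraint. The same bounds
hold over the reals. The proof describes a solution by a tree of short equations,
and checks it by alternately contracting the tree and replacing many inequalities by
a few stronger ones. We also show that encodings of size $N^{2-\eps}$ for formulas
with arbitrarily many three-variable constraints would give nondeterministic
circuits of size $M^{2-\eps+o(1)}$ for the absence of closed walks of any fixed
length in directed graphs with $M$ edges.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

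A formula of \emph{quantifier-free Presburger arithmetic} (QFP) is a Boolean
combination of linear inequalities over integer variables. An \emph{eager} decision
procedure translates such a formula, in one step, into a Boolean formula for a SAT
solver. The basic question about this approach is how large the Boolean formula has
to be.

The standard translation is the \emph{small-domain encoding}. One computes a number
$S$ such that a satisfiable formula has a solution in $S$-bit integers, and replaces
each variable by $S$ Boolean variables. For a formula of length $N$, the classical
bounds~\cite{BT76,vzGS78} give $S=O(N)$, and hence an encoding of size $\Ot(N^2)$,
where $\Ot$ hides logarithmic factors.

Seshia and Bryant~\cite{SB05} observed that in software verification nearly all
constraints are \emph{difference constraints}, $x_i-x_j\ge b$ or $\pm x_i\ge b$.
They proved that if only $k'$ constraints are of another kind, each with at most $w$
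variables, then one can take
\begin{equation}\label{eq:SB}
S=O\bigl(\log n+\log(b_{\max}+2)+k'\log(2a_{\max}w)\bigr).
\end{equation}
Here $n$ is the number of variables, and $a_{\max}$ and $b_{\max}$ bound the
absolute values of the coefficients and the constants. They discussed ways to
lessen the effect of large coefficients and constants, and asked for further classes
of constraints with tighter bounds.

There is a limit to what solution bounds can achieve. Consider the formula
\[
x_1=1\ \wedge\ \bigwedge_{i<n}\bigl(x_{i+1}=2x_i\ \vee\ x_{i+1}=2x_i+1\bigr).
\]
It has length $O(n\log n)$, and each of its solutions occupies $\Omega(n^2)$ bits.
Moreover, each of $2^{i-1}$ values of $x_i$ is forced by some choice of disjuncts.
So it does not help to give each variable its own domain, if the domains must serve
every such choice. Now take many chains like this one, with different multipliers,
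and add two-variable inequalities between arbitrary positions. To check a solution,
one apparently has to make about $N$ comparisons between numbers of about $N$ bits.

In this paper we show that this work can be avoided. Call a constraint \emph{narrow}
if it has at most two variables and \emph{wide} otherwise. Our contributions are as
follows; see also Table~\ref{tbl:results}.
\begin{enumerate}[$\bullet$]
\item Every QFP formula of length $N$ with $k$ wide constraints has a SAT encoding
of size $\Ot((k+1)^2N)$, computable in the same time (Theorem~\ref{thm:main}). For
polylogarithmic $k$ the size is quasi-linear, although every solution may have
nearly quadratic size. Large numbers cost essentially no more than their own length
in the input.
\item The bound still holds, up to a factor polynomial in $g$, if $g$ designated
variables are not counted in the definition of a narrow constraint. This covers, for
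example, any number of constraints $x_i-x_j\le t$ with a common symbolic bound $t$.
It also yields the same result over the reals (Corollary~\ref{cor:real}).
\item If the wide constraints have at most $w$ variables each, size $\Ot(N+kwS)$
suffices (Theorem~\ref{thm:sparse}). Thus the bound~\eqref{eq:SB} is paid for only
in the wide constraints.
\item An encoding of size $N^{2-\eps}$ for all formulas with three variables per
constraint would give subquadratic nondeterministic circuits, with an exponent
independent of $r$, for the absence of closed walks of length $r$ in directed graphs
(Theorem~\ref{thm:barrier}).
\end{enumerate}
These results concern the asymptotic size of the encoding. We have not implemented
it, and we make no claim about the running time of SAT solvers on it.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Constraints & Small-domain & This paper\\ \hline\hline
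Difference, arbitrary constants & $\Ot(N^2)$ & $\Ot(N)$\\ \hline
Narrow & $\Ot(N^2)$ & $\Ot(N)$\\ \hline
Narrow, and $k$ with at most $w$ variables & $\Ot(N^2)$ & $\Ot(kwN)$\\ \hline
Narrow, and $k$ arbitrary & $\Ot(N^2)$ & $\Ot(k^2N)$\\ \hline
Difference, and $k'$ others; $w,a_{\max},b_{\max}$ bounded
 & $\Ot(k'N)$ & $\Ot(N+k'^2)$\\ \hline
\end{tabular}
\medskip
\caption{\textbf{Worst-Case Encoding Sizes,} for $k,k'\ge1$.}
\label{tbl:results}
\end{table}

\medskip\noindent\textbf{Related Work.}
Three lines of work bear on our results.
\begin{enumerate}[$\bullet$]
\item The first consists of eager encodings. Small domains have been used for
equality logic~\cite{PRSS99}, difference logic~\cite{BLS02}, two-variable
constraints with coefficients $\pm1$~\cite{SSB04}, and general QFP~\cite{SB05},
which is the closest earlier result. The first three give quasi-linear size when the
constants have polylogarithmically many bits. Enlarging the domains on
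demand~\cite{KOSS04} still writes out a solution, and encoding the steps of variable
elimination~\cite{Str02} does not give polynomial size. We know of no earlier bound
of the form $N^{2-\eps}$ for two-variable constraints with arbitrary coefficients.
For these constraints, integer feasibility is NP-complete already for
conjunctions~\cite{Lag85}.

\item The second concerns efficient reductions. Schnorr~\cite{Sch78} proved that SAT
is complete for nondeterministic quasi-linear time, and Gurevich and
Shelah~\cite{GS89} showed that this class is unchanged by random access. We use both
results. Kernelization lower bounds for sparse integer programs~\cite{Kra13} address
a different question, since they measure size against the number of variables and
not against the input length.

\item The third concerns the signs of many related numbers. The closest technique is
that of Karczmarz, Nadara and Soko{\l}owski~\cite{KNS24}, whose randomized data
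structure compares sums of short rationals along the paths of a tree. We borrow two
ideas from it. One is to work at a sequence of scales, with fewer nodes at higher
precision. The other is that near-equalities around a short cycle force an exact
identity, which can be exploited by splitting a graph into parts of small diameter.
We need these ideas for affine maps with symbolic parameters instead of sums, with
no probability of error, and we have to prove that a suitable tree exists. Our
removal of one dominant direction at a time is in the spirit of Frank and
Tardos~\cite{FT87}. Kane, Lovett and Moran~\cite{KLM19} infer many signs from few
linear queries, counting only the queries. We must also make the inferences fast and
keep the queries narrow.
\end{enumerate}

\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:backgnd} fixes notation and states the results we use.
Section~\ref{sec:tree} shows that some solution is described by a tree of short
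equations. Section~\ref{sec:sparsify} shows how to replace many narrow constraints
by few. Section~\ref{sec:check} combines the two into a fast check for conjunctions,
and Section~\ref{sec:formulas} derives the encoding. Section~\ref{sec:improve} gives
refinements, Section~\ref{sec:barrier} treats formulas with many wide constraints,
and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:backgnd}

\subsection{Preliminaries}\label{sec:prelim}

Let $\Phi$ be a Boolean combination of linear inequalities $\phi_1,\dots,\phi_m$
with integer coefficients. An equation counts as two inequalities. The length of
$\Phi$ is the number of bits needed to write it, with numbers in binary and zero
terms omitted. Logarithms are to base $2$.

\begin{definition}\label{def:enc}
An \emph{encoding} of $\Phi$ is a CNF formula in variables $e_1,\dots,e_m$ and
auxiliary variables, with the following property. An assignment to $e_1,\dots,e_m$
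extends to a satisfying assignment if and only if $\Phi$ has a solution at which
each $\phi_i$ has truth value $e_i$. The \emph{size} of an encoding is its number of
literal occurrences.
\end{definition}

In particular, an encoding of $\Phi$ is satisfiable if and only if $\Phi$ is.

We are given a set of $g\ge0$ variables called \emph{parameters}. The other
variables $x_1,\dots,x_n$ are \emph{ordinary}. We treat the constant $1$ as one more
parameter, and write $t=(t_1,\dots,t_h)$ with $h=g+1$ and $t_h=1$. Every constraint
then reads $f(x,t)\ge0$ for a homogeneous linear form $f$. From now on, a form or
constraint is \emph{narrow} if it contains at most two ordinary variables, and
\emph{wide} otherwise. The notation $\Ot(T)$ means $T\cdot(h+\log N)^{O(1)}$. All
implied constants are absolute, except in Section~\ref{sec:barrier}.

A \emph{system} is a conjunction of constraints. We assume that input systems have
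no zero forms and no unused variables. The \emph{length} of an integer is one more
than its number of binary digits, and the length of a form or system is the total
length of its nonzero coefficients. For an integer form $f$, let $\|f\|$ be the sum
of the absolute values of its coefficients. Its \emph{height} is
$\log\max(1,\|f\|)$, which is at most its length.

Suppose that $x_u$ has coefficient $a>0$ in a form $e$ and coefficient $b$ in a form
$f$. Then $af-be$ does not contain $x_u$, and it has the same sign as $f$ wherever
$e=0$. Moreover,
\begin{equation}\label{eq:elim}
\|af-be\|\le a(\|f\|-|b|)+|b|(\|e\|-a)\le\|e\|\,\|f\|.
\end{equation}
So heights at most add when we eliminate a variable. We will also use the fact that
the absolute value of a determinant is at most the product of the $\ell_1$-norms of
its rows, and likewise of its columns.

\subsection{Previous Results}

\begin{theorem}[{\cite{vzGS78}; see \cite[Chapter 17]{Sch86}}]\label{thm:vzgs}
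Let $A$ be an integer matrix with $n$ columns and $b$ an integer vector. If
$Ax\ge b$ has an integer solution, then it has one with
$\|x\|_\infty\le(n+1)\Delta$, where $\Delta$ is the largest absolute value of a
minor of $[A\,|\,b]$.
\end{theorem}

In particular, a satisfiable system of length $N$ has a solution whose entries have
$O(N)$ bits.

Our procedures run on a nondeterministic random access machine with words of
logarithmic length. The next theorem combines the simulation of such machines by
Turing machines~\cite{GS89} with the quasi-linear form of Cook's
theorem~\cite{PF79,Sch78}.

\begin{theorem}\label{thm:cook}
Fix a nondeterministic program. Given $s\le T$, one can construct in time
$T\log^{O(1)}T$ a CNF formula with $s$ distinguished variables, such that an
assignment to them extends to a satisfying assignment if and only if the program
accepts that $s$-bit input within $T$ steps.
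\end{theorem}

We also use fast arithmetic~\cite{vzGG13}. Products, quotients and extended greatest
common divisors of integers take quasi-linear time. By working along a balanced
binary tree, one can therefore do each of the following in time quasi-linear in the
total input length: add a list of rationals, reduce one integer modulo each of a
list of moduli, and solve a list of linear congruences in one unknown.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Describing a Solution by a Tree}\label{sec:tree}

We introduce a \emph{zero variable} $x_0$, whose value in any solution is $0$.

\begin{definition}
A \emph{tree} for a solution $(x,t)$ is a tree on $\{0,1,\dots,n\}$ in which each
edge $\{u,v\}$ carries an equation
\begin{equation}\label{eq:edge}
ax_u+bx_v+c\cdot t=0,\qquad a,b\in\Z\setminus\{0\},\quad c\in\Z^h,
\end{equation}
that holds at the solution. The \emph{weight} of an edge is the height of the form
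in its equation. The weight of the tree is the sum of its edge weights.
\end{definition}

Every edge has weight at least $1$. Eliminating the interior variables of a path and
using~\eqref{eq:elim} gives the following.

\begin{remark}\label{rem:path}
Two distinct vertices $u,v$ at weighted distance $D$ are related by an equation of
the form~\eqref{eq:edge} that has height at most $D$ and is a linear combination of
the equations on the path between them.
\end{remark}

To find a light tree, we move the solution along integer directions until some
constraint has small slack, as is done in proximity arguments~\cite{CGST86}. By
always moving the lightest parts of the system, we keep the total length of the
slacks small.

\begin{theorem}\label{thm:tree}
Let $\Sigma$ be a satisfiable system of length $N$ with $k$ wide constraints. Then
$\Sigma$ has an integer solution in which each parameter has $O(N)$ bits, and which
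has a tree of weight $O((k+1)N\log N)$.
\end{theorem}

\begin{proof}
Take a solution with $O(N)$-bit entries, and keep its parameters $t$ fixed from now
on. For each $v\ge1$, add to $\Sigma$ one of the \emph{sign constraints} $x_v\ge0$
and $-x_v\ge0$ that this solution satisfies. The length is now at most $2N$.

Let $\mu(v)$ be the total length of the narrow constraints that contain $x_v$, plus
the total length of the coefficients of $x_v$ in wide constraints. Write
$\mu(C)=\sum_{v\in C}\mu(v)$. The sum of all $\mu(v)$ is at most $4N$.

We maintain an integer solution $x$, a list of \emph{recorded} equations that hold
at $x$, and a forest on $\{0,\dots,n\}$ whose edge equations follow from the
recorded ones and $x_0=0$. Initially there are no equations and no edges. A
component is \emph{free} if it does not contain $0$. The edges of a free component
will be recorded equations, obtained from distinct narrow constraints by changing
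the constant term.

For a free component $C$ there is an integer vector $d^C$, with support $C$ and
$\|d^C\|_\infty\le2^{\mu(C)}$, such that adding $d^C$ to $x$ preserves the edge
equations. Indeed, let $|d^C_v|$ be the product, over the edges of $C$, of the
absolute value of the coefficient at the end farther from $v$. Then
$|ad^C_u|=|bd^C_v|$ for each edge~\eqref{eq:edge} of $C$, and the signs can be
chosen along the tree. Any recorded equation that is not an edge of a free component
will involve only the component of $0$, so adding $d^C$ preserves all recorded
equations.

\smallskip\noindent\emph{One step.}
Suppose there are $F>k$ free components. Choose the $k+1$ of them with least $\mu$,
and let $\mu^*$ be the sum of their $\mu$-values. Then
\begin{equation}\label{eq:mu}
\mu^*\le4(k+1)N/F\le4N.
\end{equation}
Form the $k\times(k+1)$ matrix with entries $f(d^C,0)$, where $f$ is a wide form and
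$C$ is a chosen component. Column $C$ has $\ell_1$-norm at most $2^{2\mu(C)}$. By
Cramer's rule, the matrix has a nonzero integer kernel vector $z$ with
$\|z\|_\infty\le2^{2\mu^*}$. (If $k=0$, take $z=1$.) Put $d=\sum_Cz_Cd^C$. Then
$d\ne0$ and $\|d\|_\infty\le2^{3\mu^*}$. Adding $d$ to $x$ preserves the recorded
equations and the values of the wide forms.

Replacing $d$ by $-d$ if necessary, we may assume that the form of some sign
constraint decreases along $d$. Add $d$ to $x$ for as long as the result is a
solution. When this stops, some constraint $f\ge0$ satisfies
\[
0\le s:=f(x,t)<-f(d,0).
\]
Since $f(d,0)\neq0$, the form $f$ is narrow and contains a variable of a chosen
component. Hence $\|f\|\le2^{\mu^*}$ and $s<2^{4\mu^*}$. Record the equation
$f-st_h=0$, which has height at most $5\mu^*$. There are two cases.
\begin{enumerate}[(i)]
\item The form $f$ has variables in two components. We add the equation as an edge.
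\item All ordinary variables of $f$ lie in one chosen component $C$. Then
$f(d^C,0)\ne0$. If $f$ has two ordinary variables, eliminate one of them from the
new equation by Remark~\ref{rem:path}. This leaves an equation $ax_v+c\cdot t=0$.
Here $a\ne0$, because the edge forms of $C$ vanish at $(d^C,0)$ and $f$ does not. We
add the edge $\{v,0\}$ with equation $ax_v+x_0+c\cdot t=0$. Its weight is at most
$5\mu^*+1$ plus the weight of $C$.
\end{enumerate}
In both cases $F$ drops by one. The components that occur in case (ii) are pairwise
disjoint. By~\eqref{eq:mu}, the edges added in all steps therefore have total weight
at most
\[
n+2\sum_{F=k+1}^{n}\frac{20(k+1)N}{F}=O((k+1)N\log N).
\]

\smallskip\noindent\emph{The last components.}
At most $k$ free components remain. Regard $\Sigma$ and the recorded equations as a
system of inequalities in $x$ alone. It has an integer solution. Each row of its
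matrix is, up to sign, a row of $\Sigma$, so the minors of the matrix are at most
$2^{2N}$ in absolute value. The right-hand sides have $O(N)$ bits, by the choice of
$t$ and by~\eqref{eq:mu}. Theorem~\ref{thm:vzgs} gives a solution $x^*$ with
$O(N)$-bit entries, and all edge equations hold at $x^*$. Pick a vertex $v$ in each
free component and add the edge $x_v+x_0-x^*_vt_h=0$. This adds weight $O(kN)$ and
completes the tree.
\end{proof}

\subsection{Sparsifying a System of Narrow Constraints}\label{sec:sparsify}

A tree lets us reduce the number of variables, but this lengthens the constraints
without making them fewer. The next theorem reduces their number. It concerns real
solutions, and all $h$ parameters are treated as unknowns.

\begin{theorem}\label{thm:sparsify}
There are a constant $c_0$ and a nondeterministic procedure with the following
properties. The input is a system $\Gamma$ of $m$ narrow constraints of height at
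most $\ell$, where $\ell\ge1$ is an integer, in $n\ge1$ ordinary variables and $h$
parameters. Each run either rejects or outputs a system $\Gamma'$ of narrow
constraints in the same variables. Put $\beta=(h+2+\log n)^{c_0}$.
\begin{enumerate}[\upshape(a)]
\item Every real solution of any output $\Gamma'$ satisfies $\Gamma$.
\item Every real solution of $\Gamma$ satisfies the output of some run that outputs
at most $\beta n$ constraints, each of height at most $\beta\ell$, and takes time
$(m+n)\,\ell\,(h+2+\log(m+n+\ell))^{O(1)}$.
\end{enumerate}
\end{theorem}

The idea is as follows. Approximate values settle every constraint that is not
nearly tight. The nearly tight forms split into groups of small radius, and the
forms of one group have a common rational zero. That zero lets us delete a
parameter, or else turns the group into a system of difference constraints.

\begin{proof}
Fix a real solution of $\Gamma$, called the \emph{target}. Along with the procedure
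we describe its \emph{intended} guesses, which will establish (b).

The procedure is recursive and has two modes. It starts in \emph{general mode}. In
\emph{difference mode}, every input form is $a(x_u-x_v)+c\cdot t$, possibly with
$a=0$. The letters $n$ and $h$ keep their initial values, and bound the numbers of
ordinary variables and parameters in every call. In a call with height bound $\ell$,
put
\[
H=2^\ell,\quad r=1+\lceil(h+1)\log n\rceil,\quad U=H^r,\quad
\eps=U^{-(4h+9)},\quad G=H/\eps,
\]
and let $\delta$ be the largest power of $2$ with $(n+h)\delta\le1/G$. Output
constraints are written with rational coefficients below; the procedure clears their
denominators.

Each form has two \emph{ends} $u,v$, the indices of its ordinary variables. If it
has only one ordinary variable, then $u=v$ is the index of that variable. If it has
none, then $u=v$ is arbitrary.

\medskip\noindent\textbf{Step 1: approximation.}
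This step outputs some constraints and discards some forms whose nonnegativity they
imply. For every other form $f$, it computes a rational number $\hat f$ such that
every solution of the output satisfies
\begin{equation}\label{eq:approx}
|f(x,t)-\hat f\,\sigma_f|\le\eps\,\sigma_f .
\end{equation}
Here $\sigma_f=\max(|x_u|,|x_v|,\|t\|_\infty)$ in general mode, and
$\sigma_f=\|t\|_\infty$ in difference mode.

\smallskip\noindent\emph{General mode.}
Guess an order $z_1,z_2,\dots$ of all the variables, parameters included. For each
$z_i$ guess a floating-point number $\hat z_i$, with $1+\log(1/\delta)$ significant
bits and an exponent written in binary. Check that the zeros come first, and that
after them $1\le|\hat z_{i+1}/\hat z_i|\le G$. If $\hat z_i=0$, output $z_i=0$. For
the other indices write $\rho_i=z_i/\hat z_i$, and output $\rho_i\ge0$ and
\[
\rho_i\le\rho_{i+1},\qquad\qquad
\rho_{i+1}\le(1+\delta)\rho_i\quad\text{unless }|\hat z_{i+1}/\hat z_i|=G.
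\]
After a common power of $2$ is cancelled, these constraints have height
$O(\log(1/\delta))$.

The intended run sorts the coordinates of the target by absolute value and gives
$\hat z_i$ the sign of $z_i$. The first nonzero $\hat z_i$ is $\pm1$. After that,
$|\hat z_{i+1}|$ is obtained by rounding down $|\hat z_i|\min(G,|z_{i+1}/z_i|)$.
Both $|\hat z_i|$ and $G|\hat z_i|$ are representable, and rounding loses a factor
of at most $1+\delta$. So the checks pass and the target satisfies the output. The
exponents have absolute value $O((n+h)\log G)$.

Given a form $f$, let $z_j$ be the last of $x_u$, $x_v$ and the parameters. At any
solution of the output, $|z_i|$ is nondecreasing in $i$, so $\sigma_f=|z_j|$. If
$\hat z_j=0$, the output implies $f=0$, and we discard $f$. Otherwise, for $i\le j$,
let $\zeta_i=\hat z_i/|\hat z_j|$ if $|\hat z_i|>|\hat z_j|/G$, and let $\zeta_i=0$
if not. We claim that
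\[
\bigl|z_i-\zeta_i|z_j|\bigr|\le|z_j|/G .
\]
If $\zeta_i=0$, this holds because $|z_i|\le\rho_j|\hat z_i|$. If $\zeta_i\ne0$,
then no ratio between positions $i$ and $j$ equals $G$. Hence
$0\le\rho_j-\rho_i\le(n+h)\delta\rho_j\le\rho_j/G$, and the left side is
$(\rho_j-\rho_i)|\hat z_i|$. This proves the claim. Since $\|f\|\le H$, the number
$\hat f=f(\zeta)$ satisfies~\eqref{eq:approx}. It depends on at most $h+2$ of the
$\zeta_i$, each of which has $O(\log(1/\delta))$ bits.

\smallskip\noindent\emph{Difference mode.}
First guess whether $t=0$; this is the only option if no parameter is left. If so,
output $t=0$, guess an order of the $x_v$ with ties allowed, and output the
inequalities and equations between neighbours in this order. Check that the order
implies $a(x_u-x_v)\ge0$ for each form, and return. The intended order is that of
the target.

Otherwise, guess $\tau\in\{\pm t_i\}$, intended to equal $\|t\|_\infty>0$. For each
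parameter $t_j$ guess a multiple $\hat t_j$ of $\delta$, and output $|t_j|\le\tau$
and $|t_j-\hat t_j\tau|\le\delta\tau$. Next guess an order $x_1,x_2,\dots$ of the
ordinary variables and multiples $\gamma_i\in[0,H]$ of $\delta$, and output
\[
x_{i+1}-x_i\ge\gamma_i\tau,\qquad\qquad
x_{i+1}-x_i\le(\gamma_i+\delta)\tau\quad\text{unless }\gamma_i=H.
\]
The intended run sorts the target, and obtains $\hat t_j$ and $\gamma_i$ by rounding
down $t_j/\tau$ and $\min(H,(x_{i+1}-x_i)/\tau)$.

Let $f=a(x_u-x_v)+c\cdot t$. Suppose some $\gamma_i$ between its ends equals $H$.
Then $a\ne0$, so $|a(x_u-x_v)|\ge H\tau$, whereas $|c\cdot t|\le(H-1)\tau$. If the
order makes $a(x_u-x_v)$ nonnegative, the output implies $f\ge0$ and we discard $f$.
If not, we reject. The intended run does not reject here, since $f$ would then be
negative at the target. If no $\gamma_i$ between the ends equals $H$, then
$\hat f=f(\hat x,\hat t)$ satisfies~\eqref{eq:approx}, where
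$\hat x_i=\sum_{j<i}\gamma_j$. Prefix sums give the $\hat x_i$ and tell us which
case applies.

\smallskip
In either mode, we now discard every form with $\hat f\ge\eps$, since the output
implies $f\ge0$. In the intended run, each remaining form satisfies
\begin{equation}\label{eq:tight}
0\le f(x,t)\le2\eps\sigma_f\quad\text{and}\quad\sigma_f>0
\qquad\text{at the target.}
\end{equation}

\medskip\noindent\textbf{Step 2: groups.}
Guess a partition of the remaining forms into \emph{groups}. The variables of a
group are the ends of its forms.

The intended partition is obtained by ball growing~\cite{Awe85}. View the forms as
the edges and loops of a multigraph. Pick a vertex $o$, and let $V_i$ be the set of
vertices within $i$ edges of $o$. Take the least $i\ge0$ with
$|V_{i+1}|\le(1+\frac1{h+1})|V_i|$. Since $(1+\frac1{h+1})^{h+1}\ge2$, we have
$i+1\le r$. The edges with an end in $V_i$ form a group, if there are any. Delete
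them and $V_i$, and repeat. Each group contains a tree of depth at most $r$, rooted
at its vertex $o$, that spans its variables. The numbers of variables of the groups
sum to at most $1+\frac1{h+1}$ times the number of ordinary variables of the call.

\medskip\noindent\textbf{Step 3: a common zero.}
For each group, guess rational values $p$ for its variables and $q$ for the
parameters. Check that $f(p,q)=0$ for every form of the group, and that one of the
following holds:
\begin{enumerate}[(A)]
\item $q\ne0$;
\item the mode is general, $q=0$, and every $p_v$ is nonzero.
\end{enumerate}

\begin{claim}
In the intended run, such $p$ and $q$ exist with numerators and denominators at most
$U^{3h+1}$ in absolute value.
\end{claim}

To prove the claim, let $\Lambda(\xi,t)$ be the unique point at which $x_o=\xi$, the
parameters equal $t$, and the forms of the spanning tree vanish. The map $\Lambda$
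is linear. Its $v$-th coordinate is $\psi_v(\xi,t)/s_v$, for an integer form
$\psi_v$ and a nonzero integer $s_v$ with $\|\psi_v\|,|s_v|\le U$. Indeed, if $v$ is
joined to its parent $u$ by the form $ax_v+bx_u+c\cdot t$, we can take $s_v=as_u$
and $\psi_v=-b\psi_u-s_u\,c\cdot t$, so each level costs a factor of at most $H$.
For a form $f$ of the group with ends $u,v$, put
\[
f^\circ=s_us_v\cdot(f\circ\Lambda).
\]
This is an integer form in $(\xi,t)$, and $\|f^\circ\|\le HU^2\le U^3$. In
difference mode it does not involve $\xi$, because changing $\xi$ shifts all
ordinary variables equally.

Now let $(x,t)$ be the target, let $y=(x_o,t)$, and let $\sigma>0$ be the largest
$\sigma_f$ in the group. Put $E_v=|x_v-\Lambda(y)_v|$. Then $E_o=0$, and
\eqref{eq:tight} gives $E_v\le2\eps\sigma+(H-1)E_u$ when $u$ is the parent of $v$.
Hence $E_v\le2\eps\sigma U$ for all $v$. For each form of the group it follows that
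\[
|f^\circ(y)|\le U^2(2\eps\sigma+2\eps\sigma HU)\le4\eps\sigma U^4 .
\]
Regard the $f^\circ$ as forms in $(\xi,t)$ in general mode, and as forms in $t$ in
difference mode. Suppose they have full rank. Choose a basis among them; its
determinant is a nonzero integer. Cramer's rule bounds $\|y\|_\infty$ in general
mode, and $\|t\|_\infty$ in difference mode, by
\[
(h+1)\,U^{3h}\cdot4\eps\sigma U^4\le\eps\sigma U^{4h+6}.
\]
In difference mode $\sigma=\|t\|_\infty$, so this contradicts the choice of $\eps$.
In general mode we get
\[
\sigma\le U\|y\|_\infty+2\eps\sigma U\le\eps\sigma U^{4h+8}<\sigma,
\]
again a contradiction.

So the $f^\circ$ have a common integer zero $(\xi,q)\ne0$, and in difference mode we
may take $\xi=0$ and $q\ne0$. By Cramer's rule, its entries can be taken to be at
most $U^{3h}$ in absolute value. Put $(p,q)=\Lambda(\xi,q)$. If $q=0$, then
$p_o=\xi\ne0$. Every tree form has nonzero coefficients at both ends, so all $p_v$
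are then nonzero. This proves the claim.

\medskip\noindent\textbf{Step 4: recursion.}
In case (A), pick $i$ with $q_i\ne0$ and put
\[
(x',t')=(x,t)-\frac{t_i}{q_i}\,(p,q).
\]
Then $t'_i=0$, and $f(x,t)=f(x',t')$ for every form of the group. Call the
procedure, in the same mode, on the forms of the group in the variables $(x',t')$
with the $i$-th parameter deleted. The height bound does not change.

In case (B), put $x'_v=x_v/p_v$ and $t'=t$. Since $f(p,0)=0$, every form of the
group becomes $a'(x'_u-x'_v)+c\cdot t'$. Clear denominators, and call the procedure
in difference mode with a height bound $O((h+1)r\ell)$.

In both cases the new target is the image of the old one. Rewrite the constraints
returned by the call in terms of $(x,t)$, and output them. They are narrow, because
$x'_v$ depends only on $x_v$ and $t$, and $t'$ depends only on $t$.

\medskip\noindent\textbf{Analysis.}
Every input constraint is either implied by the output of Step 1 or equivalent to an
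input constraint of a recursive call. This gives (a) by induction. Also by
induction, the intended run does not reject, and the target satisfies its output.

It remains to bound the intended run. Each recursive call deletes a parameter or
switches to difference mode, and the switch happens at most once along a branch. So
the recursion has depth at most $h+1$. The calls at any one depth have at most $m$
forms and at most $(1+\frac1{h+1})^{h+1}n<3n$ ordinary variables in total. Step 1 of
a call with $n'\ge1$ ordinary variables outputs $O(n'+h)$ constraints. Hence
$O((h+1)^2n)$ constraints are output in all.

The height bound changes only at the switch of mode. So all guessed numbers, and the
coefficients produced in Step 1, have $\ell\,(h+2+\log n)^{O(1)}$ bits, where $\ell$
is the initial bound. A constraint is rewritten at most $h+1$ times on its way back.
It has at most $h+2$ terms, so each rewriting \emph{adds} at most
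$\ell\,(h+2+\log n)^{O(1)}$ to its height. Finally, at each depth the procedure
performs $(h+1)^{O(1)}$ arithmetic operations on numbers of this length for each
form and each variable, besides sorting indices. This proves (b).
\end{proof}

\subsection{Checking a System with Few Wide Constraints}\label{sec:check}

We now alternate contraction of the tree with sparsification. At scale $\ell$ the
numbers have about $\ell$ bits, while the numbers of variables and of narrow
constraints are inversely proportional to $\ell$. Every scale therefore costs about
the same.

\begin{theorem}\label{thm:check}
There is a nondeterministic procedure that accepts only systems with an integer
solution, and that has an accepting run of time $\Ot((k+1)^2N)$ on every such system
of length $N$ with $k$ wide constraints.
\end{theorem}

\begin{proof}
Let $L=O((k+1)N\log N)$ be at least $N$ and at least the weight bound of
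Theorem~\ref{thm:tree}. Let $\beta$ be as in Theorem~\ref{thm:sparsify}, for $n+1$
ordinary variables and $h$ parameters. Put $B=\lceil5\beta\rceil$ and $\ell_j=B^j$,
and let $J$ be least with $\ell_J>L$. Then $B=\Ot(1)$ and $J=O(\log N)$.

\medskip\noindent\textbf{The procedure.}
Guess integer values $t^*$ for the parameters, with $t^*_h=1$. These values are used
only in congruences and in the final test. In all forms the parameters stay
symbolic, and so does $x_0$.

After round $j$ the procedure holds a set $R_j\ni0$ of indices, a congruence
$x_v\in\alpha_v+M_v\Z$ with integers $\alpha_v$ and $M_v\ge1$ for each $v\in R_j$,
and three lists of forms in $t$ and the variables of $R_j$. These are the
\emph{wide}, \emph{waiting} and \emph{active} lists. Initially $R_0=\{0,\dots,n\}$,
every congruence is $x_v\in\Z$, the wide list holds the wide forms, and all narrow
forms are waiting. Round $j=1,\dots,J$ has four steps.
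\begin{enumerate}[(1)]
\item Guess $R_j\subseteq R_{j-1}$ containing $0$, with $R_J=\{0\}$. For each
$u\in R_{j-1}\setminus R_j$, guess $\pi(u)\in R_j$ and an equation with integer
coefficients
\begin{equation}\label{eq:subst}
a_ux_u=b_ux_{\pi(u)}+c_u\cdot t,\qquad a_u>0.
\end{equation}
\item Use these equations to eliminate the variables of $R_{j-1}\setminus R_j$ from
all forms. Waiting and active forms are kept integral, as in~\eqref{eq:elim}. Forms
on the wide list are kept with rational coefficients, each in lowest terms.
\item Replace the congruence of each eliminated variable $x_u$ by
\[
b_ux_{\pi(u)}\equiv a_u\alpha_u-c_u\cdot t^*\pmod{a_uM_u}.
\]
For each $v\in R_j$, merge all congruences on $x_v$, including its old one, into a
single one with $0\le\alpha_v<M_v$. Reject if they have no common solution.
\item Activate every waiting form whose height in the input was at most $\ell_j$.
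Apply Theorem~\ref{thm:sparsify} to the active list, with height bound $5\ell_j$,
and replace the list by the output. Reject if the height bound fails or the call
rejects.
\end{enumerate}
After round $J$ no form is waiting, since $\ell_J>N$. Accept if $x_0=0$ satisfies
its congruence and all remaining forms are nonnegative at $x_0=0$, $t=t^*$.

\medskip\noindent\textbf{Soundness.}
Consider an accepting run. The values $x_0=0$ and $t=t^*$ and the
equations~\eqref{eq:subst} determine a rational point. We claim that it satisfies
all constraints and congruences held after round $j$, for $j=J,\dots,0$. For $j=J$
this is the final test. To pass from $j$ to $j-1$, use
Theorem~\ref{thm:sparsify}(a) for step (4). Step (2) preserves signs at points that
satisfy~\eqref{eq:subst}. In step (3), $x_{\pi(u)}$ is an integer by its own
congruence, and the displayed congruence then says exactly that
$x_u\in\alpha_u+M_u\Z$. For $j=0$ the claim says that the point is an integer
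solution of the input.

\medskip\noindent\textbf{Completeness.}
Take the solution and the tree of Theorem~\ref{thm:tree}, and let $t^*$ be the
parameters of that solution. Let $R_j$ be a maximal subset of $R_{j-1}$ that
contains $0$ and whose vertices are at pairwise weighted distance at least $\ell_j$.
Then $R_J=\{0\}$. By maximality, each $u\in R_{j-1}\setminus R_j$ is at distance
less than $\ell_j$ from some $\pi(u)\in R_j$. Remark~\ref{rem:path} supplies an
equation~\eqref{eq:subst} of height at most $\ell_j$ that holds at the solution. In
step (4), take the run that Theorem~\ref{thm:sparsify}(b) gives for this solution.
Then the solution satisfies all constraints and congruences throughout.

We check the height bound in step (4). By~\eqref{eq:elim}, round $j$ adds at most
$2\ell_j$ to the height of a narrow form. A form output in round $j-1$ has height at
most $5\beta\ell_{j-1}\le\ell_j$, and so at most $3\ell_j$ after substitution. A
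newly activated form has height at most
$\ell_j+2(\ell_1+\dots+\ell_j)\le5\ell_j$. So the run accepts.

\medskip\noindent\textbf{Time.}
We bound the time of this run. A closed walk around the tree has weight at most $2L$
and visits all of $R_j$, so $|R_j|\le1+2L/\ell_j$. This also holds for $j=0$, since
edges have weight at least $1$. As $\ell_{j-1}\le L$ for $1\le j\le J$, we obtain
\begin{equation}\label{eq:balance}
|R_{j-1}|\,\ell_j\le3BL=\Ot(L).
\end{equation}

\emph{Narrow forms.} At the start of round $j$, at most $\beta|R_{j-1}|$ forms are
active and at most $N/\ell_{j-1}$ are waiting. That makes $\Ot(L/\ell_j)$ forms. The
height of each is $O(\ell_j)$, apart from the input heights of the waiting forms,
which sum to at most $N$. So steps (2) and (4) take time $\Ot(L)$ on these forms.

\emph{Congruences.} The new modulus $M_v$ divides the product of the old $M_v$ and
the numbers $a_uM_u$ with $\pi(u)=v$. So each round increases $\sum_v\log M_v$ by at
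most $|R_{j-1}|\ell_j$, and by~\eqref{eq:balance} this sum stays $\Ot(L)$. We first
reduce each $t^*_i$ modulo all the numbers $a_uM_u$ simultaneously, and then solve
the congruences. Step (3) takes time $\Ot(L)$.

\emph{Wide forms.} Measure a fraction $a/b$ in lowest terms by
$1+\log\max(|a|,|b|)$. The measure of a sum or product is at most the sum of the
measures. In one wide form, round $j$ therefore increases the total measure of the
coefficients of ordinary variables by at most $|R_{j-1}|(\ell_j+1)$. So this total
stays $\Ot(L)$. The measure of the coefficient of a parameter increases by at most
that total plus $|R_{j-1}|(\ell_j+1)$, and so it too stays $\Ot(L)$. The same bounds
hold for the lists of terms that are added. Hence each wide form takes time $\Ot(L)$
per round.

The final test evaluates $k+\Ot(1)$ forms, in time $\Ot(L)$ each. The total time is
$\Ot((k+1)L)=\Ot((k+1)^2N)$.
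\end{proof}

\subsection{Encodings for Arbitrary Boolean Structure}\label{sec:formulas}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a QFP formula of length $N$ with $g$ designated variables. Suppose
that all but $k$ of its constraints contain at most two other variables. Then an
encoding of $\Phi$ of size
\[
(k+1)^2\,N\,(g+\log N)^{O(1)}
\]
can be computed deterministically within the same time bound.
\end{theorem}

\begin{proof}
Consider the following program. Its input is $\Phi$, the designated set, and bits
$e_1,\dots,e_m$. It checks that these truth values make $\Phi$ true. It then forms a
system by taking, for the constraint $\phi_i$ given by $f_i\ge0$, the inequality
$f_i\ge0$ if $e_i$ is true and $-f_i-1\ge0$ if not. This system has length $O(N)$
and $k$ wide constraints. Its integer solutions are exactly the points at which each
$\phi_i$ has truth value $e_i$. The program runs the procedure of
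Theorem~\ref{thm:check} on it.

Apply Theorem~\ref{thm:cook} with the resulting time bound $T=\Ot((k+1)^2N)$, and
fix all input bits other than $e_1,\dots,e_m$ by unit clauses. The result is an
encoding of $\Phi$.
\end{proof}

\begin{remark}
For polylogarithmic $k$ and $g$ the size is optimal up to logarithmic factors, since
an encoding of $x_1\ge0\wedge\dots\wedge x_m\ge0$ must mention every $e_i$. Also,
SAT is a special case with $k=g=0$. So for fixed $k$ and $g$ the satisfiability
problem is complete for nondeterministic quasi-linear time, in the sense
of~\cite{Sch78}.
\end{remark}

\section{Improvements}\label{sec:improve}

\subsection{Sparse Wide Constraints}

When the wide constraints have few variables, it pays to use small domains for those
variables alone.

\begin{theorem}\label{thm:sparse}
In the setting of Theorem~\ref{thm:main}, suppose that each of the $k$ wide
constraints has at most $w$ variables. Let $S=O(N)$ be given, such that every
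assignment of truth values to the constraints that occurs at an integer point occurs
at one with $S$-bit entries. Then an encoding of size $\Ot(N+kwS)$ can be computed
in time $\Ot(N+kwS)$.
\end{theorem}

\begin{proof}
Modify the program in the proof of Theorem~\ref{thm:main}. After forming the system,
it guesses $S$-bit values for the at most $kw$ variables of the wide constraints,
and checks those constraints directly in time $\Ot(N+kwS)$. It then replaces them by
equations that fix the guessed values. The new system has length $O(N+kwS)$ and no
wide constraints, so Theorem~\ref{thm:check} applies with $k=0$.
\end{proof}

Theorem~\ref{thm:vzgs} always provides such an $S$, which gives size
$\Ot((1+kw)N)$. The bound~\eqref{eq:SB} of Seshia and Bryant may also be used when
it is smaller. For a formula with $k'$ non-difference constraints and bounded $w$,
$a_{\max}$ and $b_{\max}$, it gives size $\Ot(N+k'^2)$. Such a formula can have
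$\sqrt N$ non-difference constraints and still have a quasi-linear encoding.

\subsection{Real Variables}

\begin{corollary}\label{cor:real}
Theorem~\ref{thm:main} also holds when all variables range over the reals.
\end{corollary}

\begin{proof}
A system of strict and non-strict rational inequalities that has a real solution has
a rational one. Introduce a new parameter $D$ for the common denominator, replace
each constant term $b$ by $bD$, and conjoin $D\ge1$. The truth assignments to the
original constraints that occur at real solutions of the old formula are exactly
those that occur at integer solutions of the new one. The number $k$ is unchanged,
$g$ grows by one, and $N$ grows by at most a logarithmic factor.
\end{proof}

\subsection{Uninterpreted Functions}

Suppose that $\Phi$ is conjoined with definitions $y=F(y_1,\dots,y_s)$, where $F$ is
an uninterpreted function symbol and $y,y_1,\dots,y_s$ are variables. Let $N$
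include the length of these definitions. Then Theorem~\ref{thm:main} continues to
hold. The program guesses an order, with ties allowed, of the variables that occur
in the definitions. It adds one equation or strict inequality for each pair of
neighbours in that order. By sorting, it checks that applications of the same symbol
to tied arguments have tied results. The added constraints are narrow and have total
length $O(N)$.

\section{Formulas with Many Wide Constraints}\label{sec:barrier}

For $w=3$ and $k$ close to $N$, our bounds are no better than the classical
$\Ot(N^2)$. We show what an improvement would entail. Call a formula
\emph{additive} if each of its constraints has at most three variables and all
coefficients and constants lie in $\{0,\pm1\}$. A directed graph is given as a list
of $M$ edges on the vertices $0,\dots,2M-1$. In this section, $\Ot$ hides powers of
$\log M$ and constants that depend on $r$.

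\begin{theorem}\label{thm:barrier}
Fix $c\ge1$ and $r\ge3$. Let $\mathcal P_r$ be the set of directed graphs with no
closed walk of length $r$.
\begin{enumerate}[\upshape(a)]
\item If additive formulas of length $N$ can be translated to equi-satisfiable CNF
formulas in time $O(N^c)$, then $\mathcal P_r$ can be recognized in nondeterministic
time $\Ot(M^c)$.
\item If every additive formula of length $N$ has an encoding of size $O(N^c)$,
however hard it is to compute, then $\mathcal P_r$ has nondeterministic circuits of
size $\Ot(M^c)$.
\end{enumerate}
\end{theorem}

The proof packs a vector into the digits of one integer, a device that Korec and
Wiedermann~\cite{KW14} use to verify matrix products.

\begin{proof}
(a) Let $n=2M$, let $A$ be the adjacency matrix, and let $Q$ be the least power of
$2$ above $M^r$. Doubling is expressed by $x'=x$ and $x''=x+x'$, so multiplication
by $Q$ takes $O(\log M)$ additive constraints. With $\Ot(M)$ constraints we can
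therefore define
\[
x^{(0)}_v=Q^v,\qquad x^{(i+1)}_v=\sum_{u\to v}x^{(i)}_u\quad(0\le i<r),\qquad
Z=\sum_vQ^{n-1-v}x^{(r)}_v,
\]
where the last sum is evaluated by Horner's rule. Then
\[
Z=\sum_{u,v}(A^r)_{uv}\,Q^{\,n-1+u-v}.
\]
There are fewer than $Q$ walks of length $r$, so no carries occur in base $Q$. The
digit of $Z$ in position $n-1$ is thus the trace of $A^r$. It vanishes if and only
if
\[
Z=Q^ny+z,\qquad0\le z\le Q^{n-1}-1
\]
for some integers $y$ and $z$. This takes $\Ot(M)$ more constraints. We have built,
in time $\Ot(M)$, an additive formula that is satisfiable exactly when the graph is
in $\mathcal P_r$. Translate it to CNF and guess a satisfying assignment.

(b) We need one formula that serves all graphs with $M$ edges. Represent Boolean
variables, including the bits of the edge list, by constraints $z\ge0$ on fresh
variables. Only the step from $x^{(i)}$ to $x^{(i+1)}$ depends on the graph. For
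this step, make a record for each vertex and each edge, consisting of $O(\log M)$
identifying bits and one integer. The record of vertex $v$ holds $x^{(i)}_v$.
\begin{enumerate}[(1)]
\item Sort the records so that each vertex is followed by its outgoing edges. From
left to right, let each edge record copy the integer of its predecessor.
\item Set the integers of the vertex records to zero. Sort so that each vertex is
preceded by its incoming edges. From left to right, let each record add the integer
of its predecessor if that predecessor is an edge record.
\item Sort the vertex records back into their original positions. They now hold
$x^{(i+1)}$.
\end{enumerate}
We sort with Batcher's network~\cite{Bat68}, which has $O(M\log^2M)$ comparators.
Each comparator is a small Boolean circuit that controls equations between old and
fresh integer variables. The whole formula is additive and has length $\Ot(M)$. By
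Definition~\ref{def:enc}, an encoding of it is a nondeterministic circuit for
$\mathcal P_r$, whose inputs are the variables $e_i$ that represent the edge list.
\end{proof}

In a graph with $r$ cyclically arranged layers, where each edge leads to the next
layer, closed walks of length $r$ are cycles. The algorithm of Alon, Yuster and
Zwick~\cite{AYZ97} finds such cycles in time $O(M^{2-1/\lceil r/2\rceil})$. We know
of no way to certify their absence with an exponent below $2$ that is independent of
$r$. Lincoln, Vassilevska Williams and Williams~\cite{LVW18} proved conditional
lower bounds for detecting such cycles, but one of the hypotheses they used has
since been refuted; see, for example,~\cite{Fis26}. We therefore present
Theorem~\ref{thm:barrier} only as a reduction, and do not claim a quadratic lower
bound.

\section{Conclusions and Future Work}\label{sec:concl}

The size of an eager encoding is not tied to the size of the solutions. Two-variable
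constraints can force solutions of nearly quadratic size, and yet all their Boolean
combinations have quasi-linear encodings. A few wide constraints, or a few variables
shared by all constraints, cost only a factor polynomial in their number. Several
questions remain.

\subsection{The Dependence on $k$}
We do not know whether the factor $(k+1)^2$ in Theorem~\ref{thm:main} can be lowered
to $k+1$ for wide constraints with arbitrarily many variables. A bound of
$\Ot((k+1)^{1-\eps}N)$ would have the consequence in
Theorem~\ref{thm:barrier}(b) with any $c>2-\eps$. We also leave open whether all QFP
formulas have encodings of size $N^{2-\eps}$ for some $\eps>0$.

\subsection{Other Directions}
Our encoding passes through a general machine simulation, and its logarithmic
factors are large. A direct construction would be needed before any experimental
comparison with small domains. It would also be useful to know how the encoding
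affects the length of refutations. Finally, we have treated integer and real
variables separately, and formulas that mix them are not covered.

\end{document}
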